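# Finite-Time Stability of Hybrid Systems with a Semialgebraic One-Sided Lipschitz Mode: A Speed Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which finite-time stable modes of a hybrid system still bring the state to the origin when their activation time is cut into arbitrarily short pieces. We answer this question locally for continuous semialgebraic modes $\dot x=f(x)$, $f(0)=0$, that are one-sided Lipschitz in some norm. Such a mode is finite-time stable if and only if $\|f(x)\|/\|x\|\to\infty$ as $x\to0$. In that case the least speed on the sphere of radius $r$ has order $r^\beta$ with $\beta<1$, and the worst settling time has order exactly $r^{1-\beta}$. There is also a Lipschitz Lyapunov function, comparable to the norm, with $\dot V\le-cV^\beta$. A cumulative activation time of order $\|x_0\|^{1-\beta}$ then suffices, with no dwell time, provided that the other flows and the jumps are linearly bounded and that the duration of those flows and the number of jumps are bounded. Examples show that none of the three structural hypotheses can be dropped.

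## I. Introduction

A hybrid system may owe its convergence to a single mode, while its remaining flows and jumps push the state away from the equilibrium. For finite-time stability (FTS, which also stands for "finite-time stable"), this situation is studied by Garg and Panagou [1], [2]. Their conditions ask that an FTS mode be active for a long enough cumulative time. They also require a Lyapunov function for that mode with $\dot V\le-cV^\beta$, bounds on the accumulated increments of several Lyapunov functions along solutions, and a minimum dwell time.

Much of the related work likewise starts from a Lyapunov function or a scaling symmetry. The authors in [3] characterize FTS with continuous settling time by a continuous Lyapunov function, but their perturbation results assume a Lipschitz one. Lyapunov conditions for hybrid systems are given in [4]. In [5], FTS of a homogeneous system is reduced to asymptotic stability and a negative degree. The authors in [6] treat switched systems with a common dilation, using either a common Lyapunov function or a dwell time. More general finite-time decay bounds are characterized by Lyapunov functions in [7], and such functions are sought by sum-of-squares programming in [7], [8]. Tests on the vector field itself are known for scalar systems [3], [9]. For gradient systems, a Łojasiewicz exponent below $1/2$ is sufficient [10].

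In this paper, we ask when FTS of the mode is by itself enough for cumulative activation to work. It is not always enough: an FTS mode from the example in [1] fails (Section III). We prove that it is enough for continuous semialgebraic modes that are one-sided Lipschitz in an arbitrary norm, when the other modes are linearly bounded. The class contains the continuous semialgebraic convex gradient flows, convex–concave saddle flows, and weakly contracting network models [11]. Within it, we show that:

- FTS is equivalent to one algebraic condition on the speed $\|f\|$, with no stability assumed beforehand;
- the same condition gives the exact order of the settling time;
- a Lipschitz Lyapunov function with the optimal exponent always exists when the mode is FTS.

To our knowledge, these results are new. They use neither homogeneity nor a potential.

The proof combines classical estimates for contraction semigroups [12], [13] with the scaling argument of Bénilan and Crandall for homogeneous equations [14]. The use of semialgebraicity to obtain limits for nonexpansive maps comes from stochastic games [15], [16]. The new step is that such limits make a nonhomogeneous flow self-similar on each of finitely many fast time scales, so that it relaxes through these scales one after another.

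Section II contains the results, Section III the examples, and Section IV the conclusions. The lemmas are proved in the appendices.

## II. FTS of Hybrid Systems

### A. Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm in Assumption 2 below, which need not be semialgebraic. Unit vectors and the balls $B_r=\{x:\|x\|<r\}$ refer to $\|\cdot\|$. We put $[s]^p=\operatorname{sign}(s)|s|^p$ and $s_+=\max(s,0)$. The relation $a\asymp b$ means that $a/b$ stays between two positive constants. For a Lipschitz function $V$,
$$D^+V(x;v)=\limsup_{s\downarrow0}\frac{V(x+sv)-V(x)}{s}.$$
This is also the upper right derivative of $V$ along any curve leaving $x$ with velocity $v$. As in [1], $\mathcal{GK}$ is the class of increasing functions on $[0,\infty)$ that vanish and are continuous at $0$.

### B. Overview of FTS

Let $f$ be continuous with $f(0)=0$. The origin of $\dot x=f(x)$ is FTS if it is Lyapunov stable and all solutions starting near it reach it in finite time. The time needed from $x$ is the settling time $T(x)$. We use the following case of a standard result.

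**Theorem 1** ([3]). *Let $V$ be Lipschitz and positive definite near the origin, with $D^+V(x;f(x))\le-cV(x)^\alpha$ for some $c>0$ and $\alpha\in(0,1)$. Then the origin is FTS, and $T(x)\le V(x)^{1-\alpha}/(c(1-\alpha))$ near it.*

A map is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Examples are $[s]^p$ for rational $p>0$. By the Tarski–Seidenberg theorem, anything defined from semialgebraic objects by a first-order formula is semialgebraic [17]. We also need the following fact.

**(S)** *A semialgebraic function $\phi:(0,\varepsilon)\to\mathbb R$ either vanishes near $0$ or satisfies $\phi(r)\sim ar^q$ as $r\to0$, with $a\ne0$ and $q\in\mathbb Q$. In a semialgebraic family of such functions, only finitely many exponents $q$ occur.*

The first assertion is the Puiseux expansion [17]. For the second, describe the graph of the family by finitely many polynomials. For a fixed parameter, the product of those that are not identically zero vanishes on the graph of $\phi$, because that graph has empty interior. Thus $\phi$ satisfies a nontrivial polynomial equation of uniformly bounded degree. Two of its monomials $r^i\phi^j$ must have the same order, which leaves finitely many values of $q$.

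### C. Main result

We consider the hybrid system of [1],
$$\dot x=f_{\sigma_f}(x),\quad x\in C,\qquad\qquad x^+=g_{\sigma_g}(x),\quad x\in D,\tag{1}$$
with finitely many flows $f_i$ and jump maps $g_j$. A solution starts at $x_0$ at time $0$, has finitely many jumps on bounded intervals, and is absolutely continuous between jumps. The signal $\sigma_f$ need only be measurable along it. One mode $F$ is distinguished:
$$\dot x=f_F(x).\tag{2}$$
Let $T_F(t)$ be the time spent in mode $F$ up to time $t$, let $T_U(t)=t-T_F(t)$, and let $N(t)$ count the jumps up to time $t$.

**Assumption 1.** Near the origin, $f_F$ is continuous and semialgebraic, and $f_F(0)=0$.

**Assumption 2** (One-sided Lipschitz condition). There are a norm $\|\cdot\|$ and constants $\ell\ge0$, $R>0$ such that $h(x)=f_F(x)-\ell x$ satisfies
$$\|x-y\|\le\|x-y-\lambda(h(x)-h(y))\|\qquad\text{for all }x,y\in B_R,\ \lambda>0.\tag{3}$$

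This is the infinitesimal form of the bound $\|x(t)-y(t)\|\le e^{\ell t}\|x(0)-y(0)\|$ for solutions of (2). For the Euclidean norm it reads $\langle f_F(x)-f_F(y),x-y\rangle\le\ell|x-y|^2$. We take $B_R$ inside the neighborhood of Assumption 1.

**Assumption 3.** There is $L\ge1$ such that, near the origin, $\|f_i(x)\|\le L\|x\|$ for all $i\ne F$ and $\|g_j(x)\|\le L\|x\|$ for all $j$.

All locally Lipschitz flows and jumps that vanish at the origin qualify, stable or not.

**Definition 1** (Speed exponent). Let $\nu(r)=\min_{|x|=r}|f_F(x)|$. The speed exponent is the rational number $\beta>0$ with $\nu(r)\asymp r^\beta$ as $r\to0$. We set $\beta=\infty$ if $\nu$ vanishes near $0$.

**Definition 2** (Interruptible mode). Mode $F$ is interruptible if the following holds for every system (1) that contains it and satisfies Assumption 3. For all $H>0$ and $\bar N\ge0$, there are $\delta>0$ and $\gamma\in\mathcal{GK}$ such that $x(t)=0$ whenever
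$$\|x_0\|\le\delta,\qquad T_U(t)\le H,\qquad N(t)\le\bar N,\qquad T_F(t)\ge\gamma(\|x_0\|).$$

The number of switches between flows is unrestricted.

Assumptions 1 and 2 are in force in the next three lemmas. The first is classical [12], [13], and we prove it for completeness.

**Lemma 1.**

*(a) If $y_1,y_2:[0,t]\to B_R$ are $C^1$ and $p_i=\dot y_i-h(y_i)$, then*
$$\|y_1(t)-y_2(t)\|\le\|y_1(0)-y_2(0)\|+\int_0^t\|p_1-p_2\|\,ds.$$
*The equation $\dot y=h(y)$ generates a semigroup of nonexpansive maps $S_t:B_R\to B_R$, with $S_t0=0$ and $\|S_tx-x\|\le t\|h(x)\|$.*

*(b) For $x\in B_R$ and $\lambda>0$, the equation $y-\lambda h(y)=x$ has a unique solution $y=J_\lambda x$ in $B_R$. The map $J_\lambda$ is nonexpansive and fixes $0$.*

*(c) $\|x-J_\lambda x\|\le3\max_{0\le s\le\lambda}\|S_sx-x\|$.*

*(d) $\|S_tx-J_{t/k}^kx\|\le t\|h(x)\|/\sqrt k$ for $t>0$ and integers $k\ge1$.*

*Proof.* See Appendix A. ∎

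We next sort directions by how slow the field can be near them. For $z\in\mathbb R^n$, $\eta>0$ and small $r>0$, define
$$m(z,\eta,r)=\min\{|h(y)|:\ |y-rz|\le\eta r\},$$
$$Z_q=\{z:\ m(z,\eta,r)=O(r^q)\text{ as }r\to0,\text{ for every }\eta>0\}.$$
Each $Z_q$ is a cone, and $Z_0=\mathbb R^n$. By equivalence of norms, $Z_q$ is unchanged if $\|\cdot\|$ replaces $|\cdot|$ in the definition of $m$.

The functions $m(z,\eta,\cdot)$ form a semialgebraic family. Let
$$0=q_0<q_1<\dots<q_P=1$$
list $0$, $1$ and the exponents of this family that lie between them. By (S), for $j<P$,
$$m(z,\eta,r)=o(r^{q_j})\text{ for every }\eta>0\quad\Longrightarrow\quad z\in Z_{q_{j+1}}.\tag{4}$$

A nonexpansive flow can move quickly without approaching the origin, as a rotation does. The next lemma excludes persistent motion of this kind on the time scales $r^{1-q}$ with $q<1$.

**Lemma 2.** *Let $q\in[0,1)$ be rational and $z\in Z_q$. Then*
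$$X(t)=\lim_{r\to0}r^{-1}S_{tr^{1-q}}(rz)$$
*exists for all $t\ge0$, and $\|X(t)\|\le\|z\|$. Every accumulation point $z'$ of $X(t)$ as $t\to\infty$ satisfies $m(z',\eta,r)=o(r^q)$ for every $\eta>0$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Let $1\le j\le P$ and $\varepsilon>0$. There are $M>0$ and $0<r_0<\min(1,R)$ with the following property. Whenever $0<r=\|x\|\le r_0$, there exist $t\le Mr^{1-q_{j-1}}$ and $w\in Z_{q_j}$ with $\|S_tx-rw\|\le\varepsilon r$.*

*Proof.* See Appendix C. ∎

We can now state the main result.

**Theorem 2.** *Under Assumptions 1 and 2, the following are equivalent.*

- *(i) The origin of (2) is FTS.*
- *(ii) The origin of (2) is Lyapunov stable, and every solution starting near it satisfies $e^{at}x(t)\to0$ for every $a>0$.*
- *(iii) $\|f_F(x)\|/\|x\|\to\infty$ as $x\to0$; that is, $\beta<1$.*
- *(iv) There are $K\ge1$, $c>0$, $\alpha\in(0,1)$ and a $K$-Lipschitz function $V$ on a ball about the origin such that*
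$$\|x\|\le V(x)\le K\|x\|,\qquad D^+V(x;f_F(x))\le-cV(x)^\alpha.$$
- *(v) Mode $F$ is interruptible.*

*When these hold, the settling time of (2) satisfies*
$$\sup_{\|x\|\le r}T(x)\asymp r^{1-\beta}\qquad(r\to0),\tag{5}$$
*and the least exponent possible in (iv) is $\alpha=\beta$.*

*Proof.* The implication (i)⇒(ii) is immediate, and (iv)⇒(i) is Theorem 1.

**(ii)⇒(iii).** Suppose that (iii) fails. Then there are nonzero $x_k\to0$ with $\|h(x_k)\|=O(\|x_k\|)$ and $x_k/\|x_k\|\to z$. For each $\eta$, we have $m(z,\eta,r)=O(r)$ along $r=\|x_k\|$. By (S), this bound holds for all small $r$. Hence $Z_1$ contains a unit vector.

Choose a finite set $E$ of unit vectors in $Z_1$ such that every unit vector of $Z_1$ is within $1/20$ of $E$. Call $x\ne0$ *aligned* if $x/\|x\|$ is within $1/4$ of $E$. Since $E$ is finite, there is $\Lambda\ge1$ such that, for each $e\in E$ and all small $r$, some point $y$ satisfies
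$$\|y-re\|\le r/8,\qquad\|h(y)\|\le\Lambda r.$$
Set $\tau=1/(16(\Lambda+2\ell))$.

Let $x(\cdot)$ solve (2), with $x(0)$ aligned and $r=\|x(0)\|$ small. Lemma 1(a) and Gronwall's inequality give $\|x(t)\|\le e^{\ell t}r\le2r$ on $[0,2\tau]$. Take $e\in E$ within $1/4$ of $x(0)/r$, and compare $x(\cdot)$ with the corresponding constant curve $y$. This gives
$$\|x(t)-y\|\le\frac r4+\frac r8+t(\Lambda+2\ell)r\le\frac r2.$$
Since $\|y\|\ge7r/8$, we obtain
$$\|x(t)\|\ge r/3\qquad(0\le t\le2\tau).\tag{6}$$

Apply Lemma 3 at $x(\tau)$, with $j=P$ and $\varepsilon=1/120$. It yields $s\le M(2r)^{1-q_{P-1}}$ and $v\in Z_1$ with $\|S_sx(\tau)-v\|\le2\varepsilon r$. For small $r$, we have $s\le\tau$ and $\ell s\le\varepsilon$. Lemma 1(a) gives $\|x(\tau+s)-S_sx(\tau)\|\le2\ell sr$, so by (6),
$$\|x(\tau+s)-v\|\le4\varepsilon r\le\tfrac1{10}\|x(\tau+s)\|.$$
Thus $v\ne0$, and the normalizations of $x(\tau+s)$ and $v$ differ by at most $1/5$. Since $1/5+1/20=1/4$, the point $x(\tau+s)$ is again aligned.

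All smallness requirements above hold when $r$ is below a fixed number $r_1$. By Lyapunov stability, a solution starting at a sufficiently small aligned point stays in $B_{r_1}$. We can therefore repeat the argument indefinitely, in steps of length between $\tau$ and $2\tau$. By (6),
$$\|x(t)\|\ge3^{-1-t/\tau}\|x(0)\|\qquad(t\ge0),$$
which contradicts (ii).

**(iii)⇒(iv).** Since $\beta<1$, we have $|h(x)|\ge c_0|x|^\beta$ near $0$ for some $c_0>0$. Let $j$ be the least index with $q_j>\beta$. Then $q_{j-1}\le\beta$. Also $Z_{q_j}=\{0\}$, as one sees by taking $\eta=|z|/2$ for $z\neq 0$.

By Lemma 3 with $\varepsilon=1/2$, the flow $S_t$ halves the norm of any $x\in B_{r_0}$ within time $M\|x\|^{1-\beta}$. Summing a geometric series gives
$$S_tx=0\quad\text{for }t\ge M_1\|x\|^{1-\beta},\qquad M_1=\frac{M}{1-2^{\beta-1}}.\tag{7}$$

On $B_{r_0}$, define the Massera-type function
$$V(x)=\Big(\|x\|^2+\int_0^\infty\|S_tx\|^{1+\beta}\,dt\Big)^{1/2}.$$
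Then $V(0)=0$ and $V(x)\ge\|x\|$. Let $\rho=\max(\|x\|,\|y\|)$. Nonexpansiveness and (7) give
$$|V(x)^2-V(y)^2|\le\big(2\rho+(1+\beta)\rho^\beta M_1\rho^{1-\beta}\big)\|x-y\|.$$
Dividing by $V(x)+V(y)\ge\rho$ shows that $V$ is $K$-Lipschitz with $K=2(1+M_1)$. In particular, $V(x)\le K\|x\|$.

The semigroup property gives $V(S_sx)^2\le V(x)^2-\int_0^s\|S_tx\|^{1+\beta}dt$. Hence, for $x\ne0$ and $c=1/(4K^{1+\beta})$,
$$D^+V(x;h(x))\le-\frac{\|x\|^{1+\beta}}{2V(x)}\le-2cV(x)^\beta.$$
It follows that $D^+V(x;f_F(x))\le-2cV^\beta+K\ell V$. On a smaller ball this is at most $-cV^\beta$, which proves (iv) with $\alpha=\beta$.

**(iv)⇒(v).** Let (iv) and Assumption 3 hold on $B_{r_*}$. Along a solution of (1), put
$$G(t)=e^{KL\,T_U(t)}(KL)^{N(t)},\qquad W(t)=V(x(t))/G(t).$$
Fix $t$ with $KG(t)\|x_0\|<r_*$. In a mode $i\ne F$, we have $\dot V\le KLV$ almost everywhere. At a jump, $K\|x^+\|\le KLV(x)$. By induction over the jumps, the solution stays in $B_{r_*}$ on $[0,t]$, and $W$ is nonincreasing there.

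At almost every $s\le t$ at which mode $F$ is active,
$$\dot W\le-cG(s)^{\alpha-1}W^\alpha\le-cG(t)^{\alpha-1}W^\alpha.$$
If $x(t)\ne0$, then $W>0$ on $[0,t]$, and we can integrate the resulting inequality for $W^{1-\alpha}$. In all cases we obtain
$$\|x(t)\|^{1-\alpha}\le\Big(\big(KG(t)\|x_0\|\big)^{1-\alpha}-c(1-\alpha)T_F(t)\Big)_+.\tag{8}$$
With $\bar G=e^{KLH}(KL)^{\bar N}$, Definition 2 is therefore satisfied by
$$\delta=\frac{r_*}{2K\bar G},\qquad\gamma(r)=\frac{(K\bar Gr)^{1-\alpha}}{c(1-\alpha)}.\tag{9}$$

**(v)⇒(iii).** Suppose that there are $L\ge1$ and nonzero $x_k\to0$ with $\|f_F(x_k)\|<L\|x_k\|$. Take $C=\mathbb R^n$, $D=\emptyset$, and the second mode
$$\tilde f(x)=-f_F(x)\min\{1,\ L\|x\|/\|f_F(x)\|\},$$
with $\tilde f=0$ where $f_F=0$. This mode is continuous, satisfies Assumption 3, and equals $-f_F$ near each $x_k$.

Follow a solution of (2) from $x_k$ for time $1/p$, where $p$ is a large integer, and then retrace it using $\tilde f$. After $p$ such cycles, $T_F=T_U=1$ and the state is $x_k\ne0$. Since $\gamma(\|x_k\|)\to0$ for every $\gamma\in\mathcal{GK}$, (v) fails.

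**Proof of (5).** The upper bound follows from Theorem 1 and (iv) with $\alpha=\beta$. For the lower bound, choose $x$ with $|x|=r$ and $|f_F(x)|=\nu(r)$. The solution of (2) from $x$ has norm at most $K\|x\|$, by (iv). Comparing it with the constant curve $x$ in Lemma 1(a) gives
$$\|x\|\le T(x)\big(\|h(x)\|+\ell K\|x\|\big)=T(x)\,O(r^\beta).$$
This proves (5). By Theorem 1, it also excludes every $\alpha<\beta$ in (iv). ∎

Condition (iii) involves neither solutions nor the direction of $f_F$. It is a first-order sentence, so it is decidable when the graph of $f_F$ is described with rational coefficients [17]. Condition (ii) shows that the worst-case convergence cannot lie strictly between exponential and finite-time. Condition (iv) supplies the differential inequality that is a hypothesis in [1, Theorem 2]. It also identifies the exponent, which is treated as possibly unknown in [1, Remark 1].

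**Remark 1.** Suppose that $f_F$ is continuous on $\mathbb R^n$ and that (3) holds there with $\ell=0$. Then (iii) gives global FTS of (2). Indeed, choose $r,\tau>0$ with $S_\tau y=0$ for $\|y\|\le r$. For $\|x\|\ge r$, comparison with $y=rx/\|x\|$ gives $\|S_\tau x\|\le\|x\|-r$.

We next give the consequence for FTS of the hybrid system.

**Theorem 3.** *Let Assumptions 1–3 hold, and let the origin of (2) be FTS. Fix $H,\theta>0$ and $\bar N\ge0$. There are $A,\delta>0$ such that every solution of (1) with*
$$\|x_0\|\le\delta,\qquad T_F(H)\ge\theta,\qquad N(H)\le\bar N$$
*satisfies $\|x(t)\|\le A\|x_0\|$ for all $t$. It is zero from the first time at which $T_F(t)\ge A\|x_0\|^{1-\beta}$, and that time is at most $H$. Thus the origin is FTS uniformly over these solutions.*

*Proof.* By Theorem 2, (8) and (9) hold with $\alpha=\beta$. Take
$$A=\max\Big\{K\bar G,\ \frac{(K\bar G)^{1-\beta}}{c(1-\beta)}\Big\},$$
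and decrease the $\delta$ of (9) until $A\delta^{1-\beta}\le\theta$. Then (8) gives the claims on $[0,H]$. Applying (8) from time $H$, with zero initial state, shows that the solution stays at the origin. ∎

**Remark 2.** Theorem 3 needs no dwell time and no bound on accumulated Lyapunov increments. By (5), the order $\|x_0\|^{1-\beta}$ cannot be improved even when mode $F$ runs alone. In exchange, Assumptions 1–3 restrict the modes, so the theorem does not contain the results of [1]. Within the class of Assumptions 1 and 2, Theorem 2 extends the scalar tests [3], [9] to every dimension. It also extends the gradient condition [10] to fields with no potential, as a necessary and sufficient condition.

## III. Examples

**Example 1 (A chain of followers).** Consider $n$ agents following a leader at the origin. With $e_1=x_1$ and $e_i=x_i-x_{i-1}$ for $i\ge2$, let
$$\dot x_i=-a_i[e_i]^{p_i}+b_i[e_{i+1}]^{s_i},\tag{10}$$
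where the last term is absent for $i=n$. The gains are positive, and the exponents are positive rationals. Protocols of this type with symmetric exponents are studied in [18]. Here no symmetry is imposed.

The right-hand side $f$ satisfies (3) globally in the maximum norm, with $\ell=0$. Indeed, if $x_i-y_i=\|x-y\|_\infty$, then the $i$-th component of $f(x)-f(y)$ is nonpositive.

The equation $f(x)=-w$ can be solved backwards:
$$a_n[e_n]^{p_n}=w_n,\qquad a_i[e_i]^{p_i}=w_i+b_i[e_{i+1}]^{s_i}.$$
Each $e_i$ is odd in $w$ and nondecreasing in each of its components. Thus the maximum of $|e_i|$ over $\|w\|_\infty\le\varepsilon$ is attained at $w=(\varepsilon,\dots,\varepsilon)$. It has order $\varepsilon^{1/\beta_i}$, where $\beta_n=p_n$ and $\beta_i=p_i\max(1,\beta_{i+1}/s_i)$. Therefore
$$\beta=\max_{1\le i\le k\le n}\frac{p_i\cdots p_k}{s_i\cdots s_{k-1}},$$
with an empty product equal to $1$.

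By Theorem 2 and Remark 1, the origin of (10) is globally FTS exactly when this number is below $1$, whatever the gains. For $p_i=1/2$ and $s_i=1/3$, two followers give $\beta=3/4$ and converge in finite time. Three followers give $\beta=9/8$, so FTS fails although every coupling is sublinear.

For $n\ge2$, the norm itself does not satisfy the inequality in (iv). Its right derivative along (10) vanishes wherever $x_1=\dots=x_n\ne0$.

**Example 2 (Semialgebraicity is needed).** The scalar system $\dot x=x\ln|x|$ satisfies Assumption 2 near $0$, as well as (ii) and (iii). Its nonzero solutions $|x(t)|=|x_0|^{e^t}$ never vanish.

**Example 3 (Assumption 2 is needed).** The FTS mode in the example of [1], with parameter $3/4$, is
$$\dot x_1=x_2-20[x_1]^{3/4},\qquad\dot x_2=-10[x_1]^{1/2}.\tag{11}$$
The function $\frac{20}3|x_1|^{3/2}+\frac12x_2^2$ has derivative $-200|x_1|^{5/4}$, so the invariance principle gives asymptotic stability. The field is homogeneous of degree $-1$ with weights $(4,3)$, and hence FTS [5].

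Consider a solution through $(0,1)$ at time $0$. For small $|t|$, the coordinate $x_1(t)$ has the sign of $t$, so $x_2$ has a strict local maximum at $0$. Hence there are $t_-<0<t_+$ with
$$x_2(t_-)=x_2(t_+)>0,\qquad x_1(t_-)<0<x_1(t_+).$$
The linear mode $\dot x=(-x_2,0)$ carries $x(t_+)$ back to $x(t_-)$, which closes a periodic solution. Both modes are invariant under $x(t)\mapsto(s^4x_1(t/s),s^3x_2(t/s))$ for $s>0$. There are thus periodic solutions arbitrarily near the origin that spend a fixed fraction of their time in (11). This semialgebraic FTS mode is not interruptible. There is no conflict with [1], since the dwell times of these solutions tend to zero.

**Example 4 (Assumption 3 is needed, even if all modes are FTS).** Let
$$f_1(x)=\big([x_2]^{1/2}-[x_1]^{1/2},\ \ [x_3]^{1/4}-[x_2]^{1/2},\ \ -[x_3]^{1/4}\big).$$
This describes three tanks draining in series, and it is FTS one coordinate at a time. Obtain $f_2$ by exchanging tanks $1$ and $3$.

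The fields $f_1$, $f_2$ and $\bar f=(f_1+f_2)/2$ all satisfy (3) in the $1$-norm with $\ell=0$. To see this, put $\xi_i=\operatorname{sign}(x_i-y_i)$ and note that every transfer or outflow term contributes nonpositively to $\langle\xi,f(x)-f(y)\rangle$.

At $x=(u^4,(u+u^2)^2,u^4)$ with $u>0$, we have $\bar f(x)=(0,-u^2,0)$. Thus $\bar f$ violates (iii). Its origin is Lyapunov stable, so by Theorem 2 it has solutions that start arbitrarily near the origin and never vanish.

Now alternate $f_1$ and $f_2$ for equal durations, starting from one of these initial states. As the period tends to zero, the switched solutions converge uniformly on $[0,2]$ to the solution of $\dot x=\bar f(x)$, by the Arzelà–Ascoli theorem and uniqueness. Hence arbitrarily small states survive one unit of activation of each FTS mode.

## IV. Conclusions and Future Work

For a continuous semialgebraic mode that is one-sided Lipschitz in some norm, one algebraic exponent decides FTS and gives the order of the settling time. Near the origin, the same exponent gives the cumulative activation time that the mode needs among linearly bounded flows and jumps, with no dwell time.

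Our constants come from compactness and are not explicit. Computing them remains open, as do extensions to discontinuous modes and to sets of equilibria. Condition (iii) is necessary for interruptibility of every continuous mode. It would be interesting to know whether it is also sufficient for semialgebraic FTS modes that do not satisfy Assumption 2.

## Appendix A: Proof of Lemma 1

(a) Put $d=y_1-y_2$. By (3), as $s\downarrow0$,
$$\|d(t)\|\le\|d(t-s)\|+s\|p_1(t)-p_2(t)\|+o(s).$$
The Lipschitz function $\|d\|$ therefore has derivative at most $\|p_1-p_2\|$ almost everywhere, which gives the estimate. Solutions of $\dot y=h(y)$ exist locally by Peano's theorem. By the estimate, they are unique and their mutual distances do not increase. Comparison with the zero solution shows that they exist for all $t\ge0$. Comparison with the constant curve $x$ gives $\|S_tx-x\|\le t\|h(x)\|$.

(b) Choose $\|x\|<R'<R$. For $\|y\|=R'$ and $\vartheta\in[0,1]$, (3) gives $\|y-\vartheta\lambda h(y)\|\ge R'>\|x\|$. Homotopy invariance of the Brouwer degree yields a solution in $B_{R'}$. Uniqueness and nonexpansiveness follow from (3).

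(c) Let $x(t)=S_tx$, $p\in B_R$ and $y=J_\lambda p$, so that $h(y)=(y-p)/\lambda$. For small $s>0$, (3) gives
$$\begin{aligned}\|x(t)-y\|&\le\Big\|x(t-s)-y+\frac s\lambda(y-p)\Big\|+o(s)\\&\le\Big(1-\frac s\lambda\Big)\|x(t-s)-y\|+\frac s\lambda\|x(t-s)-p\|+o(s).\end{aligned}$$
Thus, almost everywhere,
$$\lambda\frac d{dt}\|x(t)-J_\lambda p\|+\|x(t)-J_\lambda p\|\le\|x(t)-p\|.\tag{12}$$
Take $p=x$, and put $a(t)=\|x(t)-J_\lambda x\|$ and $\Delta=\max_{s\le\lambda}\|S_sx-x\|$. Then
$$a(0)-\Delta\le a(\lambda)\le e^{-1}a(0)+(1-e^{-1})\Delta,$$
which gives $a(0)\le3\Delta$.

(d) Put $a_k(t)=\|S_tx-J_\lambda^kx\|$. By (12), $\lambda\dot a_k+a_k\le a_{k-1}$. By (a), $a_0(t)\le t\|h(x)\|$. Inequality (3) gives $\|x-J_\lambda x\|\le\lambda\|h(x)\|$, so $a_k(0)\le k\lambda\|h(x)\|$.

The functions $b_k(t)=((t-k\lambda)^2+k\lambda^2)^{1/2}$ satisfy $b_0(t)=t$ and $b_k(0)\ge k\lambda$. For $k\ge1$,
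$$\lambda\dot b_k+b_k=\frac{b_k^2+b_{k-1}^2}{2b_k}\ge b_{k-1}.$$
Induction and comparison give $a_k\le\|h(x)\|b_k$. Setting $\lambda=t/k$ completes the proof. ∎

## Appendix B: Proof of Lemma 2

Put $\kappa=1-q>0$ and $X_r(t)=r^{-1}S_{tr^\kappa}(rz)$. Then $\|X_r(t)\|\le\|z\|$.

*Existence of the limit.* Fix $\eta>0$. Since $z\in Z_q$, there is $C_\eta$ such that, for all small $r$, some $y_r$ satisfies
$$\|y_r-rz\|\le\eta r,\qquad\|h(y_r)\|\le C_\eta r^q.$$
Apply Lemma 1(a) and (d) at $y_r$, and use nonexpansiveness to replace $y_r$ by $rz$. This gives
$$\|X_r(t)-X_r(s)\|\le2\eta+C_\eta|t-s|,\tag{13}$$
$$\|X_r(t)-r^{-1}J^k_{tr^\kappa/k}(rz)\|\le2\eta+C_\eta t/\sqrt k.\tag{14}$$

For fixed $t>0$ and $k$, the map $r\mapsto r^{-1}J^k_{tr^\kappa/k}(rz)$ is bounded. It is also semialgebraic for small $r$. Indeed, $\kappa$ is rational, and each iterate is the unique solution of a semialgebraic equation in a fixed Euclidean ball contained in $B_R$. By (S), this map has a limit as $r\to0$. Hence (14) gives
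$$\limsup_{r,r'\to0}\|X_r(t)-X_{r'}(t)\|\le4\eta+2C_\eta t/\sqrt k.$$
Letting $k\to\infty$ and then $\eta\to0$ shows that $X(t)$ exists. By (13), the convergence is uniform on bounded time intervals.

*Self-similarity.* We adapt the argument of [14]. For $\mu>1$, nonexpansiveness gives
$$\|\mu X_{\mu r}(t)-X_r(\mu^\kappa t)\|=r^{-1}\|S_{t\mu^\kappa r^\kappa}(\mu rz)-S_{t\mu^\kappa r^\kappa}(rz)\|\le(\mu-1)\|z\|.$$
Because the full limit as $r\to0$ exists, $X_{\mu r}$ and $X_r$ converge to the same function $X$. Therefore
$$\|X(\mu^\kappa t)-X(t)\|\le2(\mu-1)\|z\|.$$
Taking $\mu^\kappa=1+s/t$ yields
$$\max_{0\le s\le1}\|X(t+s)-X(t)\|\le\omega(t):=2\|z\|\big((1+1/t)^{1/\kappa}-1\big),\tag{15}$$
and $\omega(t)\to0$ as $t\to\infty$.

*Slow points near $z'$.* Fix $t>0$, and put $u_r=rX_r(t)$ and $v_r=J_{r^\kappa}u_r$. By Lemma 1(c), (15) and uniform convergence,
$$\|v_r-u_r\|\le(3\omega(t)+o(1))\,r\qquad(r\to0).$$
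Since $h(v_r)=(v_r-u_r)/r^\kappa$, it follows that
$$\|h(v_r)\|\le(3\omega(t)+o(1))\,r^q,\qquad\|v_r-rz'\|\le\big(3\omega(t)+\|X(t)-z'\|+o(1)\big)r.$$

Now fix $\eta>0$, and choose $t_k\to\infty$ with $X(t_k)\to z'$. For each large $k$, the points $v_r$ built with $t=t_k$ satisfy $|v_r-rz'|\le\eta r$ for small $r$. Thus $\limsup_{r\to0}r^{-q}m(z',\eta,r)$ is at most a fixed multiple of $\omega(t_k)$. Letting $k\to\infty$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

Fix a unit vector $z_0$, which lies in $Z_{q_0}=\mathbb R^n$. Apply Lemma 2 and (4) successively for $i=0,\dots,j-1$. We obtain $z_{i+1}\in Z_{q_{i+1}}$ with $\|z_{i+1}\|\le1$, and times $t_i>0$, such that for all small $r$,
$$\|S_{t_ir^{1-q_i}}(rz_i)-rz_{i+1}\|\le\frac{\varepsilon r}{2j}.$$
Put $t=\sum_{i<j}t_ir^{1-q_i}$. For $r\le1$, we have $t\le(\sum_{i<j}t_i)\,r^{1-q_{j-1}}$. The semigroup property and nonexpansiveness give $\|S_t(rz_0)-rz_j\|\le\varepsilon r/2$. Consequently,
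$$\|S_tx-rz_j\|\le\varepsilon r\qquad\text{whenever }\|x\|=r\text{ and }\|x/r-z_0\|\le\varepsilon/2.$$
Finitely many balls of radius $\varepsilon/2$, centered at unit vectors $z_0$, cover the unit sphere. Take for $M$ the largest of the corresponding sums $\sum_it_i$, and take $r_0$ below all the corresponding thresholds on $r$. ∎
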